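# Independent samples of optimal size from Harris Markov chains with a square integrable transition density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regeneration-based inference treats pieces of a Markov trajectory as if they were independent. We ask how many observations can be made independent, in total variation, when the chain is unknown. The chain is assumed aperiodic and positive Harris recurrent, with a square integrable transition density with respect to its invariant law $\mu$. No smoothness, atom or known small set is needed. Let $\mathfrak e=\inf_f \mathrm{Var}_\mu(f)/\sigma^2(f)$, where $\sigma^2(f)$ is the asymptotic variance. For each $\eta\in(0,1)$, a single procedure selects, out of $n$ observations of any such chain, $\lfloor cn\rfloor$ observations whose joint law is at vanishing total variation distance from $\mu^{\otimes\lfloor cn\rfloor}$, for every $c<(1-\eta)^2\min(1,\mathfrak e)$. Conversely, if $c>\mathfrak e$, every procedure fails at almost every point of a suitable one-parameter family through the given chain. The two bounds match whenever $L^2(\mu)$ is infinite dimensional. When the density is also positive, we show that the unordered trajectory is contiguous to an i.i.d. sample. Finally, we exhibit a class of uniformly ergodic atomic chains, outside the square integrable case, over which no linear sample size is attainable.

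## 1 Introduction

### 1.1 On reducing Markov data to independent data

Much of the statistics of Markov chains consists in finding independent pieces in the observed path. If the chain has a known atom, the cycles between visits to it are such pieces. For a general Harris chain, cycles are defined for Nummelin's split extension [16] and cannot be read from the data. Bertail and Clémençon [5], [6] approximate them, using a minorization condition and an estimate of the transition density. They then check, separately for means, $U$-statistics, differentiable functionals and the bootstrap, that the approximation is harmless. Behind this programme lies a question that refers to no particular statistic: *can one trajectory of an unknown chain be turned into a sample that no test distinguishes from an i.i.d. one, and how large can this sample be?*

Two kinds of partial answer are available. Keeping every $r$-th observation gives a sample within distance $(n/r)\beta(r)$ of an i.i.d. one, where $\beta$ is the absolute regularity coefficient (see [4], [19]). For a geometrically ergodic chain this yields a sample of order $n/\log n$. Exact sampling methods produce perfect draws from $\mu$, but need a finite state space ([1], [14], [17]), or further structure such as an atom and access to a simulator [13]. To our knowledge, neither a linear sample size for an unknown chain on a general state space, nor the optimal constant, has been obtained.

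We settle both points for chains with a square integrable transition density. Apart from a cap at $n$, which matters only when $L^2(\mu)$ is finite dimensional, the answer is $\mathfrak e n$. This is the effective sample size of the worst test function, proposed as a simulation diagnostic in [9]. It is defined through variances of sample means only, yet it governs the reduction to i.i.d. data for all statistics at once.

The main step is to forget the time order. We prove that the laws of two *unordered* trajectories are close when their transition densities are close in $L^2$, uniformly in the length of the path, under a weak minorization condition. This condition supplies approximate regeneration times, which appear only in the proof.

Several ideas come from earlier work. That shuffling hides departures from the i.i.d. model is known for independent, non-identically distributed variables [11], and is used in sample amplification [2]. Lemma 2 is a Markov counterpart of the maximal correlation bound of [8]. Adjusting a covariance by added noise and then rounding belongs to the comparison of experiments ([12], [7]), which would also suggest the constant $\mathfrak e$ on a finite state space. The converse combines the role of $\sigma^2(f)$ as an information bound [10] with Bahadur's treatment of superefficiency [3].

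### 1.2 Outline

Section 2 gives the notation and assumptions. Section 3 proves the comparison inequality for unordered trajectories and applies it to symmetric statistics. Section 4 describes the selection procedure and proves its validity. Section 5 shows that its sample size cannot be improved and that square integrability cannot simply be dropped. Section 6 lists limitations and open questions.

## 2 Theoretical background

### 2.1 Notation and definitions

Throughout, $X=(X_n)_{n\ge0}$ is an aperiodic positive Harris chain on a countably generated space $(E,\mathcal E)$, with transition probability $\Pi$, invariant law $\mu$ and initial law $\nu$. We observe $X_1,\dots,X_n$. Write $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. For every $\nu$ one has $d_{TV}(\nu\Pi^n,\mu)\to0$ ([15], Chapter 13).

Let $L^2_0$ be the space of centered functions in $L^2(\mu)$, assumed nontrivial. Unless otherwise indicated, $\|\cdot\|_2$ refers to $\mu$, to $\mu\otimes\mu$, or to the underlying probability. For operators and matrices, $\|\cdot\|$ is the operator norm. A function on $E^n$ is *symmetric* if it is invariant under permutations of its arguments. We fix a refining sequence of partitions $\mathcal P_l$ generating $\mathcal E$, where $\mathcal P_l$ has at most $2^l$ cells.

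### 2.2 Basic assumption

$\mathcal H$: *$\Pi(x,dy)=k(x,y)\mu(dy)$ for all $x\in E$, with $k\in L^2(\mu\otimes\mu)$.*

Under $\mathcal H$, the restriction $K$ of $\Pi$ to $L^2_0$ is Hilbert–Schmidt. Since $K^j\to0$ strongly, $K$ has no eigenvalue of modulus at least one, so its spectral radius is less than one. If $k_j$ is the density of $\Pi^j$, then

$$\|k_j-1\|_2\le\|K^{j-1}\|\,\|k-1\|_2\to0\quad\text{geometrically fast.}\tag{1}$$

For $f\in L^2_0$, the asymptotic variance of $n^{-1/2}\sum_{i\le n}f(X_i)$ is

$$\sigma^2(f)=\langle f,\Sigma f\rangle,\qquad \Sigma=I+\sum_{j\ge1}(K^j+K^{*j}).\tag{2}$$

We set

$$\mathfrak e=\inf_{f\in L^2_0\setminus\{0\}}\frac{\|f\|_2^2}{\sigma^2(f)}=\frac1{\|\Sigma\|}.$$

As $\Sigma-I$ is compact, $\mathfrak e\le1$ when $L^2(\mu)$ is infinite dimensional. For a reversible chain, $\mathfrak e=(1-\lambda)/(1+\lambda)$, where $\lambda$ is the top of the spectrum of $K$.

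### 2.3 An approximate minorization condition

A *doubly stochastic density* is a nonnegative $a\in L^2(\mu\otimes\mu)$ whose two marginal densities equal one. We write $\mathbb P_a$ and $\mathbb E_a$ for the stationary chain under which $(X_1,\dots,X_n)$ has density $\prod_{i<n}a(x_i,x_{i+1})$ with respect to $\mu^{\otimes n}$. For a finite partition $\mathcal A$, let $a_{\mathcal A}$ be the conditional expectation of $a$ given $\mathcal A\otimes\mathcal A$. For $0<p\le1$, consider the condition

$\mathcal M(p)$: *$a\ge pb$ for some doubly stochastic density $b$ with $\|b-1\|_2\le1/8$.*

Under $\mathcal M(p)$ we can write $a=pb+(1-p)a_0$, with $a_0$ doubly stochastic. The chain may then be generated with i.i.d. Bernoulli($p$) variables $Y_j$: the transition from $X_j$ to $X_{j+1}$ uses $b$ if $Y_j=1$, and $a_0$ otherwise. If $b$ were equal to one, the times with $Y_j=1$ would be exact regenerations. Three facts follow directly from the definitions.

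- **(F1)** Under $\mathcal M(p)$, the transition operator of $a$ has norm at most $\rho=1-7p/8$ on centered square integrable functions, real or Hilbert space valued.
- **(F2)** $\mathcal M(p)$ passes from $a$ to its transpose, to $a_{\mathcal A}$, and to $(1-t)a+t$ for $t\in[0,1]$.
- **(F3)** If $a=a_{\mathcal A}$, then under $\mathbb P_a$, given the sequence of cells visited, the observations are independent and each has law $\mu$ conditioned on its cell.

**Lemma 1.** *Assume $\mathcal H$.*

*(i) For $\eta\in(0,1)$, the density $\sum_{j\ge1}(1-\eta)\eta^{j-1}k_j$ satisfies $\mathcal M(p)$ for some $p>0$.*

*(ii) If $k>0$ almost everywhere, then $k$ satisfies $\mathcal M(p)$ for some $p>0$.*

*Proof.* For (i), use (1) and take $b=k_r$ and $p=(1-\eta)\eta^{r-1}$, with $r$ large.

For (ii), let $(\xi,\zeta)$ and $(\xi',\zeta')$ be independent pairs with density $k$, and put $D=\{k(\xi,\zeta')\ge\delta,\ k(\xi',\zeta)\ge\delta\}$. Let $\zeta''=\zeta'$ on $D$ and $\zeta''=\zeta$ elsewhere. Since $D$ is invariant under exchange of the two pairs, $\zeta''$ has law $\mu$. Thus $(\xi,\zeta'')$ has a doubly stochastic density $b=b_1+b_2$, where the contributions of $D$ and $D^c$ satisfy $b_1\le\mathbb I\{k\ge\delta\}$ and $b_2\le k$. In particular, $b\le(1+1/\delta)k$.

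The nonnegative functions $1-b_1$ and $b_2$ both have integral $\mathbb P(D^c)$, which tends to zero with $\delta$. They are dominated by $1$ and $k$ respectively, so they tend to zero in $L^2$. Hence $\|b-1\|_2\le1/8$ for small $\delta$. ∎

## 3 Forgetting the order of the sample path

### 3.1 The influence of an endpoint

Let $\varepsilon_n(a)$ be the smallest number such that

$$|\mathbb E_a\langle f(X_i),F(X_1,\dots,X_n)\rangle_H|\le\varepsilon_n(a)\|f\|_2,\qquad i\in\{1,n\},$$

for every separable real Hilbert space $H$, every centered $f\in L^2(\mu;H)$, and every symmetric measurable $F:E^n\to H$ with $\|F\|_H\le1$ everywhere.

**Lemma 2.** *Under $\mathcal M(p)$, one has $\varepsilon_n(a)\le8(pn)^{-1/2}$ for all $n\ge1$.*

*Proof.* Write $\varepsilon_n=\varepsilon_n(a)$. Since $\varepsilon_n\le1$, the bound holds for $n<8$. Let $n\ge8$ and assume it for all smaller lengths. Time reversal transposes $a$, exchanges the endpoints and leaves every $\varepsilon_j$ unchanged. It therefore suffices to treat $i=1$, with $\|f\|_2=1$.

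Let $J$ be the set of integers in $[n/3,2n/3]$. It is invariant under $j\mapsto n-j$, and $|J|\ge n/4$. Put $\mathbb E^j=\mathbb E_a(\cdot\mid Y_j=1)$, under which the $j$-th transition has density $b$. Let $\mathbb E^j_0$ be the expectation when this transition has density $1$ instead. Under $\mathbb E^j_0$, the pieces $(X_1,\dots,X_j)$ and $(X_{j+1},\dots,X_n)$ are independent stationary chains. We move the first observation to the middle of the path in four steps.

*Choosing a cutting time.* The variable $(p|J|)^{-1}\sum_{j\in J}Y_j$ has mean one and variance at most $(p|J|)^{-1}$. By the Cauchy–Schwarz inequality,

$$\Big|\mathbb E_a\langle f(X_1),F\rangle-\frac1{|J|}\sum_{j\in J}\mathbb E^j\langle f(X_1),F\rangle\Big|\le(p|J|)^{-1/2}.\tag{3}$$

*Cutting.* We have

$$(\mathbb E^j-\mathbb E^j_0)\langle f(X_1),F\rangle=\mathbb E^j_0\big\langle(b(X_j,X_{j+1})-1)f(X_1),F\big\rangle.$$

Fix the first piece. Then $F$ is a symmetric function of the second piece, and $y\mapsto(b(X_j,y)-1)f(X_1)$ is a centered function of its first point. Hence

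$$|(\mathbb E^j-\mathbb E^j_0)\langle f(X_1),F\rangle|\le\varepsilon_{n-j}\,\mathbb E_a\big[\|f(X_1)\|_H\,\|b(X_j,\cdot)-1\|_2\big]\le\varepsilon_{n-j}/8.\tag{4}$$

*Exchanging and gluing.* Put $l=n-j$. Exchanging the two independent pieces does not change $F$, so

$$\mathbb E^j_0\langle f(X_1),F\rangle=\mathbb E^l_0\langle f(X_{l+1}),F\rangle.$$

Now fix the second piece, and use the centered function $x\mapsto(b(x,X_{l+1})-1)f(X_{l+1})$ of the last point of the first piece. As in (4),

$$|(\mathbb E^l-\mathbb E^l_0)\langle f(X_{l+1}),F\rangle|\le\varepsilon_l/8.\tag{5}$$

*Averaging.* Let $A$ and $B$ be the transition operators of $a$ and $b$, and put $R=\sum_{l\in J}Y_lf(X_{l+1})$. Each summand has second moment $p$. For $l<l'$, the expected inner product of the two summands is $p^2\langle f,A^{l'-l-1}Bf\rangle$, which is at most $p^2\rho^{l'-l-1}/8$ by (F1). Thus $\mathbb E_a\|R\|_H^2\le\frac97p|J|$, and

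$$\Big|\frac1{|J|}\sum_{l\in J}\mathbb E^l\langle f(X_{l+1}),F\rangle\Big|=\frac{|\mathbb E_a\langle R,F\rangle|}{p|J|}\le\sqrt{9/7}\,(p|J|)^{-1/2}.\tag{6}$$

By induction, $\varepsilon_l\le8\sqrt3\,(pn)^{-1/2}$ for $l\in J$. Combining (3)–(6) gives

$$|\mathbb E_a\langle f(X_1),F\rangle|\le\big(2+2\sqrt{9/7}+2\sqrt3\big)(pn)^{-1/2}<8(pn)^{-1/2}.\qquad∎$$

### 3.2 A comparison inequality

**Theorem 1.** *Let $a$ and $a'$ be doubly stochastic densities satisfying $\mathcal M(p)$. For all $n$ and all symmetric measurable $F:E^n\to[0,1]$,*

$$|\mathbb E_aF-\mathbb E_{a'}F|\le\frac{101}{p}\,\|a-a'\|_2 .$$

*Moreover, every doubly stochastic density $a$ satisfies $|\mathbb E_aF-\mu^{\otimes n}(F)|\le101\|a-1\|_2$.*

*Proof.* Put $\tilde F=2F-1$ and $h=a-a'$. Both marginals of $h$ vanish. Replacing one transition at a time gives

$$\mathbb E_a\tilde F-\mathbb E_{a'}\tilde F=\sum_{j=1}^{n-1}\mathbb E^{(j)}[h(X_j,X_{j+1})\tilde F],$$

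where, under $\mathbb E^{(j)}$, the pieces $(X_1,\dots,X_j)$ and $(X_{j+1},\dots,X_n)$ are independent stationary chains with densities $a'$ and $a$ respectively.

For $x\in E^j$, let $\Phi(x)\in L^2(\mu)$ be the centered version of

$$y\mapsto\mathbb E_a[\tilde F(x,X_{j+1},\dots,X_n)\mid X_{j+1}=y].$$

The map $\Phi$ is symmetric, and $\|\Phi(x)\|_2\le\varepsilon_{n-j}(a)$ by duality. The $j$-th term of the sum equals $\mathbb E_{a'}\langle h(X_j,\cdot),\Phi(X_1,\dots,X_j)\rangle$. The function $x\mapsto h(x,\cdot)$ is centered, takes values in $H=L^2(\mu)$, and has norm $\|h\|_2$. The term is therefore at most $\varepsilon_j(a')\varepsilon_{n-j}(a)\|h\|_2$ in absolute value.

By convexity, $\sum_{j=1}^{n-1}(j(n-j))^{-1/2}\le\int_0^n(t(n-t))^{-1/2}dt=\pi$. Lemma 2 now gives the first bound, with constant $32\pi<101$. The second is the case $p=1$, $a'=1$ if $\|a-1\|_2\le1/8$, and is trivial otherwise. ∎

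*Remark 1.* Under $\mathcal H$, thinning a stationary path at any lag $r_n\to\infty$ and then shuffling it gives an asymptotically i.i.d. sample, by (1) and Theorem 1. Every size $o(n)$ is thus attainable.

### 3.3 Symmetric statistics

**Theorem 2.** *Assume $\mathcal H$ and $k>0$ almost everywhere. If $B_n\subset E^n$ are symmetric measurable sets with $\mu^{\otimes n}(B_n)\to0$, then $\mathbb P_\nu((X_1,\dots,X_n)\in B_n)\to0$ for every $\nu$.*

*Proof.* Under $\mathbb P_\nu$, the law of $(X_i)_{i\ge1}$ is absolutely continuous with respect to the stationary one. We may therefore take $\nu=\mu$.

Fix $\delta>0$. By Lemma 1(ii), (F2), martingale convergence and Theorem 1, there are $t\in(0,1)$ and a partition $\mathcal A$ into $d+1$ cells of positive mass such that $a'=(1-t)k_{\mathcal A}+t$ satisfies $\mathbb P_k(B_n)\le\mathbb P_{a'}(B_n)+\delta$ for all $n$. Let $N^{(n)}$ be the vector of cell counts. By (F3) and symmetry, the conditional probability of $B_n$ given $N^{(n)}$ is the same under $\mathbb P_{a'}$ and $\mu^{\otimes n}$.

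Under $\mathbb P_{a'}$, each transition is, independently with probability $t$, a fresh draw from $\mu$. Given these choices, the observations lying between two consecutive transitions of this kind are i.i.d. and independent of the others. The event $G_n$ that there are at least $t^2n/2$ such isolated observations has probability tending to one. The multinomial local limit theorem gives

$$\sup_z\mathbb P_{a'}(N^{(n)}=z,\,G_n)\le Cn^{-d/2}.$$

It also gives $\mu^{\otimes n}(N^{(n)}=z)\ge c_rn^{-d/2}$, with $c_r>0$, for large $n$ and all count vectors $z$ within $r\sqrt n$ of the mean. By (F1) and Chebyshev's inequality,

$$\mathbb P_{a'}(B_n)\le\mathbb P_{a'}(G_n^c)+C'r^{-2}+(C/c_r)\,\mu^{\otimes n}(B_n).$$

Let $n\to\infty$, then $r\to\infty$, then $\delta\to0$. ∎

Under the assumptions of Theorem 2, every $o_{\mathbb P}$ or $O_{\mathbb P}$ statement about symmetric statistics of an i.i.d. sample from $\mu$ thus holds for the chain.

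**Corollary 1.** *Under the assumptions of Theorem 2, let $T_n$ be symmetric statistics that satisfy*

$$T_n=\theta+n^{-1}\sum_{i\le n}\psi(X_i)+o_{\mathbb P}(n^{-1/2})$$

*under i.i.d. sampling from $\mu$, with $\psi\in L^2_0$. Then $\sqrt n(T_n-\theta)\Rightarrow\mathcal N(0,\sigma^2(\psi))$ under every $\mathbb P_\nu$.*

*Proof.* The remainder is symmetric, so the expansion holds under $\mathbb P_\nu$. The central limit theorem applies to $\psi$ because Poisson's equation has the solution $(I-K)^{-1}\psi\in L^2(\mu)$ ([15], Chapter 17). ∎

For example, this covers every $U$-statistic of degree two with kernel in $L^2(\mu\otimes\mu)$, without the block-moment conditions used in [5].

## 4 Extracting an independent sample

### 4.1 The principle

Theorem 1 lets us replace the chain by one whose dependence is carried by finitely many cells. The unordered path then differs from an i.i.d. sample only through the law of its cell counts. If we keep a fraction $\gamma$ of each cell, the covariance of the counts is multiplied by $\gamma^2$, while the multinomial covariance to be imitated is multiplied by $\gamma$. For $\gamma<\mathfrak e$, the difference can be filled with artificial noise. A preliminary random deletion provides $\mathcal M(p)$. The covariances are estimated on a separate piece of the path, as in the two-split construction of [5].

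Fix $\eta\in(0,1)$. Put $L=\log n$, $n_0=\lfloor\sqrt n\rfloor$ and $N=\lfloor(1-\eta)n-n^{2/3}\rfloor$. Let $\mathcal P=\mathcal P_l$ for the largest $l$ with $2^l\le\sqrt L$.

**Algorithm 1** *(Extraction of an independent sample)*

1. Delete each observation independently with probability $\eta$. Among the survivors, in time order, drop $n_0$, keep the next $n_0$ as the *pilot*, drop $n_0$ more, and keep the next $N$ as the *main sample* $U_1,\dots,U_N$.

2. Merge all cells of $\mathcal P$ with pilot frequency below $1/L$ into a most frequent cell. Call the result $\mathcal A=\{E_0,\dots,E_d\}$.

3. For $1\le i,j\le d$, let $\hat\mu_i$ be the pilot frequency of $E_i$, and $\hat q_{ij}$ the proportion of consecutive pilot pairs in $E_i\times E_j$. Compute
$$\hat V=\mathrm{diag}(\hat\mu)-\hat\mu\hat\mu^\top,\qquad \hat T=\hat V^{-1/2}(\hat q-\hat\mu\hat\mu^\top)\hat V^{-1/2},$$
$$\hat S=(I-\hat T)^{-1}+(I-\hat T^\top)^{-1}-I,\qquad m=\Big\lfloor\frac{(1-\eta)N}{\max(1,\|\hat S\|)}\Big\rfloor,\qquad\gamma=\frac mN.$$

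4. Let $N_j$ be the number of main sample points in $E_j$. Draw a standard Gaussian vector $G\in\mathbb R^d$. Let $(M_1,\dots,M_d)$ be the nearest integer vector to
$$\gamma(N_1,\dots,N_d)^\top+\sqrt m\,\hat V^{1/2}(I-\gamma\hat S)^{1/2}G,\tag{7}$$
and put $M_0=m-\sum_{j\ge1}M_j$.

5. For $0\le j\le d$, select $M_j$ of the main sample points in $E_j$, uniformly without replacement. Output the selected points in uniformly random order as $Z_1,\dots,Z_m$.

If a step cannot be carried out, the output is empty. If $d=0$, the matrices are absent and we set $\|\hat S\|=0$.

### 4.2 Asymptotic validity

**Theorem 3.** *Assume $\mathcal H$. Let $\eta\in(0,1)$ and $0<c<(1-\eta)^2\min(1,\mathfrak e)$. For every initial law $\nu$, the output of Algorithm 1 has at least $\lfloor cn\rfloor$ terms with probability tending to one. With shorter outputs completed arbitrarily,*

$$d_{TV}\big(\mathrm{Law}(Z_1,\dots,Z_{\lfloor cn\rfloor}),\ \mu^{\otimes\lfloor cn\rfloor}\big)\to0,\quad\text{as }n\to\infty.$$

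*Proof.* Constants may depend on $\Pi$ and $\eta$.

*Step 1: the surviving chain.* Extend the deletions to the whole infinite path. The survivors form a Markov chain with density $a=\sum_{j\ge1}(1-\eta)\eta^{j-1}k_j$. By Lemma 1(i), $a$ satisfies $\mathcal M(p)$ for a fixed $p>0$. With probability tending to one, at least $3n_0+N$ survivors occur by time $n$.

By convergence to $\mu$ in total variation across the two dropped pieces, the joint law of the pilot and the main sample is within $o(1)$ of that of two independent stationary chains with density $a$. We work under the latter law.

Call the pilot *good* if its frequencies of all cells and all pairs of cells of $\mathcal P$ are within $n^{-1/5}$ of their expectations. There are at most $2L$ such frequencies, and each has variance $O(1/n_0)$ by (F1). So the pilot is good with probability tending to one. From now on we fix a good pilot. All estimates are uniform over good pilots.

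*Step 2: reduction to finitely many cells.* For large $n$ we have $d\le\sqrt L$ and $\mu_j:=\mu(E_j)\ge1/(2L)$. The union $D$ of the infrequent cells has $\mu(D)\le2/\sqrt L$.

Fix $l$. For large $n$, the bounded function $a_{\mathcal P_l}$ agrees on $D^c\times D^c$ with an $\mathcal A\otimes\mathcal A$-measurable function having the same bound. Since $a_{\mathcal A}$ is an orthogonal projection,

$$\|a-a_{\mathcal A}\|_2\le\|a-a_{\mathcal P_l}\|_2+2\|a_{\mathcal P_l}\|_\infty\sqrt{2\mu(D)}.$$

Letting $n\to\infty$ and then $l\to\infty$ gives $\|a-a_{\mathcal A}\|_2\to0$.

The conditional probability that the output lies in a given set is a symmetric function of the main sample. By (F2) and Theorem 1, replacing $a$ by $a_{\mathcal A}$ changes the law of the output by $o(1)$ in total variation. We assume henceforth that the main sample has law $\mathbb P_{a_{\mathcal A}}$, and write $A$ for its transition operator.

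*Step 3: the size of the output.* Let $\boldsymbol\mu=(\mu_1,\dots,\mu_d)^\top$ and $V=\mathrm{diag}(\boldsymbol\mu)-\boldsymbol\mu\boldsymbol\mu^\top$. Since $v^\top Vv\ge\mu_0\sum_{j\ge1}\mu_jv_j^2$, we have $V\succeq(2L)^{-2}I$. The coordinates of

$$e(x)=V^{-1/2}\big(\mathbb I\{x\in E_j\}-\mu_j\big)_{1\le j\le d}$$

form an orthonormal basis of the centered $\mathcal A$-measurable functions.

Define $T$ and $S$ like $\hat T$ and $\hat S$, with true probabilities in place of frequencies. Then $T$ is the matrix of $A$ in this basis, so $\|T\|\le\rho$. Also, $S$ is the asymptotic covariance matrix of $e$. All the matrix operations involved have local Lipschitz constants bounded by a power of $L$. Hence

$$\|\hat S-S\|+\|V^{-1/2}\hat V^{1/2}-I\|=O(n^{-1/6}).\tag{8}$$

Let $\Sigma(a)$ be the operator (2) formed with $a$ in place of $k$. Each time point survives with probability $1-\eta$, so the positive powers of the operator of $a$ on $L^2_0$ sum to $(1-\eta)\sum_{j\ge1}K^j$. Thus $\Sigma(a)=\eta I+(1-\eta)\Sigma$. The resolvent identity gives

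$$\|S\|\le\|\Sigma(a_{\mathcal A})\|\le\|\Sigma(a)\|+\frac{2\|a-a_{\mathcal A}\|_2}{(1-\rho)^2}\le\max(1,\|\Sigma\|)+o(1).$$

By (8), $m\ge cn$ for large $n$.

Put $W=N^{-1/2}\sum_{i\le N}e(U_i)$. By (F1), $\mathbb E|W|^2=O(d)$, so $|W|+|G|\le L$ with probability tending to one. On this event, all the differences $N_j-N\mu_j$ and $M_j-m\mu_j$ are $O(L^2\sqrt n)$. Both $m\mu_j$ and $(N-m)\mu_j$ are at least a positive constant times $n/L$. Therefore $0\le M_j\le N_j$ for all $j$ with probability tending to one, and the selection can be carried out.

*Step 4: Gaussian approximation.* Let $|t|\le L$, $g=t^\top e$, $s=t^\top St$ and $w=N^{-1/2}$. Define

$$u_1=\sum_{j\ge1}A^jg,\qquad u_2=\sum_{j\ge1}A^j\big(g^2/2+gu_1-s/2\big),\qquad u=1+iwu_1-w^2u_2 .$$

The second series converges because $\mu(g^2/2+gu_1)=s/2$. The supremum norm of an $\mathcal A$-measurable function is at most $\sqrt{2L}$ times its $L^2$ norm. So $g$, $u_1$ and $u_2$ are bounded by a power of $L$.

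The operator $\mathcal Tv=A(e^{iwg}v)$ is a contraction for the supremum norm, and Taylor's formula gives

$$\mathcal Tu=(1-w^2s/2)u+O(w^3L^C).$$

Iterating $N$ times, and using $\mathbb Ee^{it^\top W}=\mu(\mathcal T^N1)$ and $u=1+O(wL^C)$, we obtain

$$\sup_{|t|\le L}\big|\mathbb Ee^{it^\top W}-e^{-t^\top St/2}\big|=O(L^Cn^{-1/2}).\tag{9}$$

The vector (7) equals $m\boldsymbol\mu+\sqrt m\,V^{1/2}W'$, where $W'=\sqrt\gamma\,W+G'$ and $G'$ is a centered Gaussian vector independent of $W$. By (8), the covariance of $G'$ is $I-\gamma S+O(n^{-1/6})$. It is at least $(\eta/2)I$ for large $n$, because $I-\gamma\hat S\succeq\eta I$.

By (9), the characteristic function of $W'$ differs from $e^{-|t|^2/2}$ by $O(n^{-1/7})$ on the ball $\{|t|\le L\}$. Outside this ball, the difference is at most $2e^{-\eta|t|^2/4}$. The ball has volume at most $(2L)^{\sqrt L}=n^{o(1)}$. Fourier inversion shows that the densities of $W'$ and $\mathcal N(0,I)$ differ uniformly by at most $n^{-1/7+o(1)}$. The same ball has standard Gaussian mass $1-o(1)$. Integrating over it gives

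$$d_{TV}(\mathrm{Law}(W'),\mathcal N(0,I))\to0.$$

*Step 5: the multinomial law.* Consider the integer vectors $z=(z_0,\dots,z_d)$ with sum $m$ and

$$\sum_{j=0}^d\frac{(z_j-m\mu_j)^2}{m\mu_j}\le L^2.$$

By Markov's inequality, they have probability at least $1-d/L^2$ under the multinomial law with parameters $m$ and $(\mu_0,\dots,\mu_d)$. Apply Stirling's formula, using $\mu_j\ge1/(2L)$ and $\det V=\prod_{j=0}^d\mu_j$. The multinomial probability of such a $z$ equals $1+O(L^Cn^{-1/2})$ times the $\mathcal N(m\boldsymbol\mu,mV)$ density at any point of the unit cube centered at $(z_1,\dots,z_d)$. With Step 4, this shows that $(M_0,\dots,M_d)$ is within $o(1)$ of the multinomial law in total variation.

Finally, condition on $G$ and on the cells of the $U_i$. When the selection can be carried out, (F3) shows that the output is a uniformly shuffled collection of independent variables, of which $M_j$ have law $\mu(\cdot\mid E_j)$. An i.i.d. sample from $\mu$ has the same description given its cell counts. The output is therefore within $o(1)$ of $\mu^{\otimes m}$. Keep its first $\lfloor cn\rfloor$ terms and integrate over the pilot. ∎

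Under $\mathcal H$, any test, confidence set or estimator designed for i.i.d. data can thus be applied to the output. Its level, coverage or risk under a loss in $[0,1]$ changes by $o(1)$, uniformly over all such methods.

### 4.3 Independent blocks of fixed length

Inference on the dynamics requires pieces of path rather than single points. Let $\mu_\ell$ be the stationary law of $\ell$ consecutive observations.

**Corollary 2.** *Assume $\mathcal H$, and fix $\ell\ge1$ and $r\ge0$. Apply Algorithm 1 to the observed blocks $\mathcal B_i=(X_{i(\ell+r)},\dots,X_{i(\ell+r)+\ell-1})$, $i\ge1$. The law of the first $\lfloor cn\rfloor$ output blocks is within $o(1)$ of $\mu_\ell^{\otimes\lfloor cn\rfloor}$ in total variation whenever*

$$0<c<\frac{(1-\eta)^2}{(\ell+r)\big(1+2\sum_{j>r}\|K^j\|\big)}.$$

*Proof.* The blocks form an aperiodic positive Harris chain. Its transition density with respect to $\mu_\ell$ is $k_{r+1}$, evaluated at the last point of one block and the first point of the next. So it satisfies $\mathcal H$. By the Markov property, the correlation between functions of $\mathcal B_i$ and $\mathcal B_{i+j}$ is at most $\|K^{(j-1)(\ell+r)+r+1}\|$. The constant $\mathfrak e$ of the block chain is therefore at least $(1+2\sum_{j>r}\|K^j\|)^{-1}$. Apply Theorem 3. ∎

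Choose $\eta$ small, then $r$ and $\ell$ large, depending on the chain but not on $n$. The resulting asymptotically independent blocks cover a fraction of the trajectory as close to one as desired.

### 4.4 Some illustrative examples

**Example 1: Gaussian autoregression.** Let $X_{n+1}=\alpha X_n+\xi_{n+1}$, with i.i.d. standard Gaussian noise and $0\le\alpha<1$. The operator $K$ is self-adjoint, with eigenvalues $\alpha^j$, $j\ge1$. Thus $\mathcal H$ holds and $\mathfrak e=(1-\alpha)/(1+\alpha)$. For the value $\alpha=0.95$ used in [5], $\mathfrak e=1/39$. The algorithm makes no use of linearity or normality.

**Example 2: nonlinear time series.** Let $X_{n+1}=g(X_n)+\xi_{n+1}$ with the same noise, where $g$ is measurable and $|g|\le R$. With $\phi$ the standard Gaussian density, the transition density lies between constant multiples of $\phi(y)e^{-R|y|}$ and $\phi(y)e^{R|y|}$. So does the invariant density. Hence $k>0$ and $\|k\|_2^2\le C\int\phi(y)e^{3R|y|}dy<\infty$. No continuity of $g$ is needed.

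## 5 Optimality

A *procedure of rate $c$* is any sequence of Markov kernels from $E^n$ to $E^{\lfloor cn\rfloor}$. It may create points that were not observed. It *succeeds* for a chain if the total variation distance between the law of its output and $\mu^{\otimes\lfloor cn\rfloor}$ tends to zero.

### 5.1 The effective sample size cannot be exceeded

A procedure that ignores the data and samples from a fixed law succeeds at every rate for chains with that invariant law. A converse must therefore allow an exceptional set.

**Theorem 4.** *Assume $\mathcal H$ and let $c>\mathfrak e$. There is a family $(\Pi_\theta)_{|\theta|<\theta_0}$ of aperiodic positive Harris kernels satisfying $\mathcal H$, with $d\Pi_\theta(x,\cdot)/d\Pi(x,\cdot)=1+O(\theta)$ uniformly, that has the following property. For any procedure of rate $c$, the set of $\theta$ for which it succeeds for the stationary chain $\Pi_\theta$ has Lebesgue measure zero.*

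*Proof.* *Construction of the family.* By density, there is a bounded $f\in L^2_0$ with $\|f\|_2=1$ and $c\sigma^2(f)>1$. Under $\mathbb P_\mu$, put

$$S_\ell=\sum_{i=1}^\ell f(X_i),\qquad W=S_\ell-\mathbb E(S_\ell\mid X_1,X_\ell).$$

For $1<i<\ell$, the density of $(X_1,X_i,X_\ell)$ differs from one, in $L^1(\mu^{\otimes3})$, by at most $\|k_{i-1}-1\|_2+\|k_{\ell-i}-1\|_2$. Hence

$$\|\mathbb E(f(X_i)\mid X_1,X_\ell)\|_2^2\le\|f\|_\infty^2\big(\|k_{i-1}-1\|_2+\|k_{\ell-i}-1\|_2\big).$$

By (1), $\|\mathbb E(S_\ell\mid X_1,X_\ell)\|_2$ is bounded in $\ell$. So $\mathbb EW^2/\ell\to\sigma^2(f)$, and we fix $\ell$ with $c\,\mathbb EW^2>\ell$.

Let $Q$ be the law of $(X_1,X_2)$. Choose a bounded version of

$$u(x,y)=\sum_{i=1}^{\ell-1}\mathbb E(W\mid X_i=x,X_{i+1}=y),$$

and put $s(x)=\int u(x,y)\Pi(x,dy)$. Since $\mathbb E(W\mid X_1,X_\ell)=0$, every bounded $g$ satisfies

$$\int u(x,y)g(x)\,dQ=\mathbb E\Big[W\sum_{i=1}^\ell g(X_i)\Big]=\int u(x,y)g(y)\,dQ.\tag{10}$$

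Thus both marginals of $uQ$ equal $s\mu$, and $\mu(s)=0$. Taking $g=f$ in (10) gives $\|s\|_2\ge\mathbb EW^2$.

Put $D(x,y)=u(x,y)-s(x)$. The variables $D(X_i,X_{i+1})$ are martingale differences, so

$$Q(D^2)=Q(uD)=\mathbb E\Big[W\sum_{i<\ell}D(X_i,X_{i+1})\Big]\le\big(\ell\,\mathbb EW^2\,Q(D^2)\big)^{1/2}.$$

It follows that

$$Q(u^2)-\mu(s^2)=Q(D^2)\le\ell\,\mathbb EW^2<c\,(\mathbb EW^2)^2\le c\,\mu(s^2).\tag{11}$$

For $|\theta|\,\|u\|_\infty<1/2$, define

$$\Pi_\theta(x,dy)=\frac{1+\theta u(x,y)}{1+\theta s(x)}\,\Pi(x,dy).$$

Its invariant law is $\mu_\theta=(1+\theta s)\mu$, and its stationary pair law is $Q_\theta=(1+\theta u)Q$. All density ratios are bounded above and away from zero, so $\Pi_\theta$ is irreducible, aperiodic and satisfies $\mathcal H$. An irreducible kernel whose transition laws are all absolutely continuous with respect to an invariant probability is Harris recurrent ([18], Corollary 1).

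Set

$$I_1(\theta)=\int\frac{s^2}{1+\theta s}\,d\mu,\qquad I_2(\theta)=\int\frac{u^2}{1+\theta u}\,dQ.$$

By (11) and continuity, we can choose $\theta_0>0$ such that

$$I_2(\theta)-I_1(\theta)<cI_1(\theta),\qquad|\theta|<\theta_0.\tag{12}$$

*Failure of every procedure.* Let $\Delta_n(\theta)$ be the total variation error of a procedure, set equal to one for $|\theta|\ge\theta_0$. Suppose that $\Delta_n\to0$ on a set $\Theta$ of positive measure. By dominated convergence and continuity of translations in $L^1$,

$$\int_\Theta\Delta_n(\theta+n^{-1/2})\,d\theta\le\int_\Theta\Delta_n(\theta)\,d\theta+\mathrm{Leb}\big((\Theta+n^{-1/2})\setminus\Theta\big)\to0.$$

So there are $\theta\in\Theta$ and a subsequence along which $\Delta_n(\theta)+\Delta_n(\theta_n)\to0$, where $\theta_n=\theta+n^{-1/2}$.

From the output, form the statistic

$$\lfloor cn\rfloor^{-1/2}\sum_{i\le\lfloor cn\rfloor}\frac{s(Z_i)}{1+\theta s(Z_i)}.$$

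Along the subsequence, it converges in law to $\mathcal N(0,I_1(\theta))$ under $\theta$, and to $\mathcal N(\sqrt c\,I_1(\theta),I_1(\theta))$ under $\theta_n$. The Kullback–Leibler divergence between these limits is $cI_1(\theta)/2$. The divergence between the laws of the two trajectories is

$$(n-1)\mathrm{KL}(Q_{\theta_n}\|Q_\theta)-(n-2)\mathrm{KL}(\mu_{\theta_n}\|\mu_\theta)\to\frac{I_2(\theta)-I_1(\theta)}2.$$

This divergence cannot increase under a Markov kernel, and it is jointly lower semicontinuous for weak convergence. Hence $cI_1(\theta)\le I_2(\theta)-I_1(\theta)$, which contradicts (12). ∎

### 5.2 Regeneration does not suffice

On $E=\{1,2,\dots\}$, let $\nu(x)=2^{-x}$. For $\lambda\in[0,1/2]^E$, put

$$\Pi_\lambda(x,y)=\lambda_x\mathbb I\{y=x\}+(1-\lambda_x)\nu(y).$$

These chains are reversible and satisfy $\Pi_\lambda(x,\cdot)\ge\nu/2$ for all $x$. Every state is an atom. The invariant law is $\mu_\lambda(x)=\nu(x)/(\alpha_\lambda(1-\lambda_x))$, with a normalizing constant $\alpha_\lambda\in[1,2]$. Condition $\mathcal H$ fails when $\sum_x\lambda_x^2=\infty$.

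**Proposition 1.** *For no $c>0$ is there a procedure of rate $c$ that succeeds for all the chains $\Pi_\lambda$ started from $\nu$.*

*Proof.* Suppose there is one. Let $n=2^x$ with $x\to\infty$, and give the coordinates of $\lambda$ independent uniform laws. By dominated convergence, the mean error tends to zero. By Fubini's theorem, we may fix the coordinates $\lambda_y$, $y\ne x$, for each $x$, so that the error integrated over $t=\lambda_x\in[0,1/2]$ tends to zero. The constant $\alpha_\lambda$ varies by $O(1/n)$ with $t$. Along a subsequence, it therefore converges to some $\alpha\in[1,2]$, uniformly in $t$.

Let $h_n(t)$ be the probability that the output avoids $x$. Along a further subsequence,

$$h_n(t)\to h(t):=\exp\Big(-\frac{c}{\alpha(1-t)}\Big)\tag{13}$$

for almost every $t\in(0,1/2)$.

The probability of a path depends on $t$ only through the factor $(t+(1-t)/n)^{u}(1-t)^{v}$, where $u$ counts transitions from $x$ to $x$ and $v$ counts exits from $x$. Thus $h_n$ is a polynomial, and it keeps its probabilistic meaning for all $t\in(0,1)$.

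At any $t_0\in(0,1)$, the variable $u+v$ is stochastically dominated by $\sum_{i\le n}B_iG_i$. Here all variables are independent, the $B_i$ are Bernoulli($1/n$), and $\mathbb P(G_i>j)=t_0^j$. So $\mathbb E_{t_0}(1+\delta)^{u+v}$ is bounded in $n$ when $(1+\delta)t_0<1$. This expectation bounds $|h_n(z)|$ for complex $z$ with $|z-t_0|\le\delta\min(t_0,1-t_0)$. The $h_n$ are therefore locally uniformly bounded on a connected complex neighbourhood of $(0,1)$. By Vitali's theorem, (13) holds for every $t\in(0,1)$.

At $t=1/2$, the variable $v$ is tight and $h(1/2)>0$. Hence there are $v_0$ and $\kappa>0$ such that, for large $n$ in the subsequence, with probability at least $\kappa$ the output avoids $x$ and $v\le v_0$. For $t\ge1/2$, the likelihood ratio of such a path with respect to $t=1/2$ is at least $(2(1-t))^{v_0}$. Thus $h(t)\ge\kappa(2(1-t))^{v_0}$ on $[1/2,1)$, which is false as $t\to1$. ∎

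## 6 Concluding remarks

Under $\mathcal H$, and when $L^2(\mu)$ is infinite dimensional, Theorems 3 and 4 identify $\mathfrak e$ as the number of asymptotically independent stationary observations obtainable per step of an unknown chain. Several questions remain.

- Theorem 3 is a limit statement for each fixed chain, and gives no rate. It does not transfer second order properties, such as those of the bootstrap studied in [5] and [6]. The best rate under smoothness assumptions is left open.

- The extracted sample serves all statistics at once. For a particular mean, using the whole path is in general more precise.

- If only an iterate $\Pi^r$ satisfies $\mathcal H$, Theorem 3 applies to the $r$-skeleton and still gives a linear sample size. We do not know the optimal constant in that case.

- Condition $\mathcal H$ excludes chains that can stay in place on a continuous state space, such as Metropolis–Hastings samplers. Proposition 1 shows that unknown holding probabilities can rule out every linear rate. A necessary and sufficient condition for a linear rate remains to be found.
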